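\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Convergence of Decentralized Stochastic Subgradient-based Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xiao and Liu proved that a broad class of decentralized stochastic subgradient-based methods have bounded iterates, reach consensus, and approach the stable set of an associated differential inclusion. Their proof imports a global stability theorem and the theory of chain transitive sets. We give a short, self-contained proof that needs neither. One application of the Arzel\`a--Ascoli theorem shows that when the averaged iterate is away from the stable set, the Lyapunov function was larger a moment earlier. Hence there can be no first time at which a noncritical level is reached from below, and both boundedness and convergence follow. The argument works under weaker hypotheses, and it also covers random reshuffling and with-replacement sampling.
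\end{abstract}

\section{Introduction}

In decentralized optimization, $d$ agents at the nodes of a connected undirected graph with edge set $\mathtt{E}$ cooperate to solve
\begin{equation}\tag{DOP}\label{DOP}
\min_{x_1,\dots,x_d\in\R^n}\ \sum_{i=1}^d f_i(x_i)\qquad\text{s.t.}\quad x_i=x_j\ \text{ for all }(i,j)\in\mathtt{E}.
\end{equation}
Agent $i$ sees only $f_i$, and messages travel only along edges. The loss of a ReLU network is locally Lipschitz, but in general it is neither convex nor Clarke regular. The main theorem of Zhang, Xiao and Liu \cite[Theorems 3.6 and 3.8]{ZXL} gives boundedness and convergence for a framework of methods designed for such losses. Our purpose is to prove that theorem more simply.

\subsection{Existing works on decentralized subgradient methods}

The decentralized subgradient method was analyzed for convex objectives in \cite{NO}. Its stochastic versions were studied for smooth nonconvex objectives in \cite{BJ}, and for Clarke regular objectives in \cite{SMPK}. The paper \cite{ZXL} removes Clarke regularity by working with conservative fields \cite{BP}, and treats momentum and gradient tracking in the same framework. Its proof stops the process, rewrites the average as a single-agent recursion, and calls on two single-agent theories, one for boundedness and one for convergence. A sequel on compressed communication \cite{ZXL2} relies on the same convergence theory.

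\subsection{Existing works on stability and convergence of stochastic approximation}

Boundedness in \cite{ZXL} comes from the global stability theorem of Xiao, Hu and Toh \cite{XHT}, which extends work of Josz and Lai \cite{JL}. Convergence comes from Bena\"im, Hofbauer and Sorin \cite{BHS}. There, the interpolated iterates form a perturbed solution, its limit set is internally chain transitive, and a Lyapunov function locates such sets.

The most direct alternative that we know for the second part is due to Davis, Drusvyatskiy, Kakade and Lee \cite[Section 3]{DDKL}. It takes bounded iterates as a hypothesis, imports the functional approximation theorem of Duchi and Ruan \cite{DR}, and follows the entry and exit times of successive excursions between two levels. Table \ref{tab} compares these routes with ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{4cm}|p{7.3cm}|}
\hline
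Proof & Boundedness & Convergence\\ \hline
\cite{ZXL} & Stopped process and the stability theorem of \cite{XHT} & Perturbed solutions and chain transitive sets \cite{BHS}\\ \hline
\cite{DDKL} (one agent) & Assumed & Functional approximation \cite{DR} and analysis of excursions\\ \hline
This paper & Lemma \ref{lem:back} at a first hitting time & The same lemma\\ \hline
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab}
\end{table}

Several ideas that we use are classical. Passing to limits of interpolated iterates is the ODE method \cite{KY,BHS}. That a noncritical level acts as a barrier is the principle behind \cite{Nur}, \cite[Theorem 5.2.1]{KY} and \cite{DDKL,BLMP}. Andrieu, Moulines and Priouret \cite{AMP} use it for both stability and convergence when the field is continuous and the Lyapunov function is smooth. Recognizing a solution of an inclusion from its difference quotients is also standard; compare \cite[\S7]{Fil}.

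\subsection{The general framework}

The framework of \cite{ZXL} is the recursion
\begin{equation}\tag{DSM}\label{DSM}
Z_{k+1}=Z_kW-\eta_k(H_k+\Xi_{k+1}).
\end{equation}
The columns of $Z_k=[z_{1,k},\dots,z_{d,k}]\in\R^{m\times d}$ are the states of the agents, $W$ is a mixing matrix, $\eta_k$ is a step-size, and $\Xi_{k+1}$ is noise. The directions $H_k$ satisfy
\begin{equation}\label{eq:H}
\frac1dH_k\one\in\conv\Big(\frac1d\sum_{i=1}^d\Phi_i^{\delta_k}(z_{i,k})\Big).
\end{equation}
Here each $\Phi_i:\R^m\rightrightarrows\R^m$ is locally bounded with closed graph and nonempty values, and $\Phi_i^{\delta_k}$ is its expansion by $\delta_k\ge0$ (see Section \ref{sec:set}). The associated differential inclusion is
\begin{equation}\label{eq:DI}
\dot z\in-\Phi(z),\qquad \Phi(z):=\conv\Big(\frac1d\sum_{i=1}^d\Phi_i(z)\Big).
\end{equation}

\subsection{Contributions}

We prove the main theorem of \cite{ZXL} in Theorems \ref{thm:bdd} and \ref{thm:conv}. Beyond elementary facts, the proof uses only the Arzel\`a--Ascoli theorem and the almost everywhere differentiability of Lipschitz curves. Two choices make it short.

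First, we describe the averaged iterates by a condition on their \emph{chords}. This condition can be read off from \eqref{DSM} and passes directly to limits. No reduction to a single-agent inclusion and no weak compactness of derivatives is needed.

Second, we compare values of the Lyapunov function \emph{backward} in time. A single first hitting time then replaces the analysis of excursions. The comparison involves only the past, so boundedness is a plain induction, and convergence follows by applying the same argument to the tail.

As by-products, the Lyapunov function need only be continuous, its critical values need only have empty interior, and the noise need not be bounded. The iterates stay below any prescribed level above the initial one. Two hypotheses of the main theorem in \cite{ZXL}, and one of its with-replacement corollary, have a literal reading under which the statement is false. We use the readings that the proofs in \cite{ZXL} require, and Appendix \ref{app} gives the counterexamples.

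\subsection{Organization}

Section \ref{sec:pre} fixes notation. Section \ref{sec:main} contains the proof of the main theorem, and Sections \ref{sec:rr} and \ref{sec:wrs} treat the two sampling schemes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\B(x,\rho)$ for a closed ball, and $\one\in\R^d$ for the all-ones vector. Each column of a matrix $M\in\R^{m\times d}$, and hence the mean $\frac1dM\one$, has norm at most $\|M\|$. For $\mathcal Y\subseteq\R^m$, the set $\mathcal Y^d$ consists of the matrices with all columns in $\mathcal Y$. We put $t_k:=\sum_{j<k}\eta_j$ and call the interval $[t_k,t_{k+1})$ \emph{step $k$}.

\subsection{Mixing matrix}

Let $P:=\frac1d\one\one^\top$. All that we require of $W$ is
\[
WP=PW=P,\qquad \lambda:=\|W-P\|<1.
\]
The mixing matrices of \cite{ZXL} are symmetric, doubly stochastic and irreducible with positive diagonal. They have these properties by the Perron--Frobenius theorem.

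\subsection{Set-valued mappings}\label{sec:set}

The expansion of $D:\R^m\rightrightarrows\R^m$ by $\rho\ge0$ is $D^\rho(x):=\bigcup_{y\in\B(x,\rho)}\big(D(y)+\B(0,\rho)\big)$. By the triangle inequality,
\begin{equation}\label{eq:exp}
D^\sigma(y)\subseteq D^\rho(x)\quad\text{whenever }\sigma+\|y-x\|\le\rho.
\end{equation}
The agents evaluate their mappings at different points, so we expand before averaging and use the closed convex sets
\[
G(x,\rho):=\overline{\conv}\Big(\frac1d\sum_{i=1}^d\Phi_i^\rho(x)\Big).
\]

\begin{lem}\label{lem:G}
{\rm(1)} $G(y,\sigma)\subseteq G(x,\rho)$ whenever $\sigma+\|y-x\|\le\rho$. {\rm(2)} $\bigcap_{\rho>0}G(x,\rho)\subseteq\Phi(x)$.
\end{lem}

\begin{proof}
Part (1) follows from \eqref{eq:exp}. For (2), fix $\kappa>0$. For small $\rho$ we have $\Phi_i^\rho(x)\subseteq\Phi_i(x)+\B(0,\kappa)$, since otherwise local boundedness would give a limit point $(x,v)$ of the graph with $v\notin\Phi_i(x)$. As $\Phi(x)$ is compact and convex, $G(x,\rho)\subseteq\Phi(x)+\B(0,\kappa)$ for small $\rho$. Now let $\kappa\to0$.
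\end{proof}

\subsection{Differential inclusion}

A \emph{solution} of \eqref{eq:DI} is an absolutely continuous curve $\gamma$, defined on an interval, with $\dot\gamma(s)\in-\Phi(\gamma(s))$ for almost every $s$.

\begin{defin}\label{def:lyap}
Let $\A\subseteq\R^m$ be closed. A continuous $\psi:\R^m\to\R$ is a Lyapunov function for \eqref{eq:DI} with stable set $\A$ if $\psi(\gamma(t))\le\psi(\gamma(s))$ for every solution $\gamma$ and all $s<t$, with strict inequality when $\gamma(s)\notin\A$.
\end{defin}

\section{Convergence of the General Framework}

\subsection{Basic assumptions and main results}\label{sec:main}

The following assumption is in force throughout this section.

\begin{assumpt}\label{asp}\leavevmode
\begin{enumerate}
\item The step-sizes are positive and $t_k\to\infty$.
\item The inclusion \eqref{eq:DI} has a coercive Lyapunov function $\psi$ with stable set $\A$.
\item The set $\psi(\A)$ has empty interior.
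\end{enumerate}
\end{assumpt}

By coercivity, the sets $\Lv_r:=\{z:\psi(z)\le r\}$ are compact. Fix arbitrary constants $\ell,T>0$. The first will bound the directions, and the second is the length of a time window. We measure the noise and the disagreement by
\[
\nu_k:=\max\Big\{\Big\|\sum_{j=k}^{l}\eta_j\Xi_{j+1}\Big\|:\ l\ge k,\ t_l\le t_k+T\Big\},\qquad e_k:=\|Z_k(I-P)\|.
\]
Multiplying \eqref{DSM} by $I-P$ and using $W(I-P)=(I-P)(W-P)$ gives
\begin{equation}\label{eq:cons}
e_{k+1}\le\lambda e_k+\eta_k\|H_k\|+\nu_k.
\end{equation}
Let $u:[0,\infty)\to\R^m$ be the piecewise linear curve with nodes $u(t_k)=\frac1dZ_k\one$. Then $\|z_{i,k}-u(t_k)\|\le e_k$. The next definition records all that we need to know about $u$.

\begin{defin}
A continuous curve $w$ is $\eps$-accurate on an interval $J$ if, for all $s,s+\tau\in J$ with $0<\tau\le T$,
\begin{align}
&\|w(s)-w(s+\tau)\|\le\ell\tau+\eps,\label{eq:speed}\\
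&w(s)-w(s+\tau)\in\tau\,G(w(s),\ell\tau+\eps)+\B(0,\eps)\qquad\text{if }\tau\ge\eps.\label{eq:chord}
\end{align}
\end{defin}

This property is preserved when we shrink $J$, translate time, or increase $\eps$.

\begin{prop}\label{prop:acc}
Let $C:=\ell+5$ and $0<\sigma\le T$. If $\|H_k\|\le\ell$ and $\eta_k,\delta_k,\nu_k,e_k\le\sigma$ for $p\le k<q$, then $u$ is $C\sigma$-accurate on $[t_p,t_q]$.
\end{prop}

\begin{proof}
Let $h$ and $\xi$ be the functions equal to $\frac1dH_k\one$ and $\frac1d\Xi_{k+1}\one$ on step $k$. Take $[s,s+\tau]\subseteq[t_p,t_q]$ with $0<\tau\le T$. Since $W\one=\one$,
\[
u(s)-u(s+\tau)=\int_s^{s+\tau}h+\int_s^{s+\tau}\xi.
\]
The interval consists of a block of whole steps and at most two fractions of steps. Each of these three pieces contributes at most $\sigma$ to the norm of the last integral. As $\|h\|\le\ell$, \eqref{eq:speed} holds with $\eps=3\sigma$.

If step $k$ meets $(s,s+\tau)$, then $|t_k-s|\le\max\{\tau,\sigma\}\le T$. The bound just proved gives
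\[
\delta_k+\|z_{i,k}-u(s)\|\le\delta_k+e_k+\ell(\tau+\sigma)+3\sigma\le\ell\tau+C\sigma.
\]
By \eqref{eq:H} and \eqref{eq:exp}, the values of $h$ on $(s,s+\tau)$ lie in the convex set $G(u(s),\ell\tau+C\sigma)$. So does their mean, which proves \eqref{eq:chord}.
\end{proof}

The following backward comparison is the core of the proof.

\begin{lem}\label{lem:back}
Let $K$ be a compact set disjoint from $\A$, and let $0<\theta\le T$. For all sufficiently small $\eps>0$, every $\eps$-accurate curve $w$ on $[t-\theta,t]$ with $w(t)\in K$ satisfies
\[
\psi(w(t-\theta))>\psi(w(t))+\eps.
\]
\end{lem}

\begin{proof}
Otherwise there are $\eps_n\to0$ and $\eps_n$-accurate curves $w_n$ on $[0,\theta]$ with $w_n(\theta)\in K$ and $\psi(w_n(0))\le\psi(w_n(\theta))+\eps_n$. By \eqref{eq:speed} they are uniformly bounded. They are also equicontinuous: for a given tolerance, \eqref{eq:speed} handles all but finitely many $n$, and each remaining curve is uniformly continuous. By the Arzel\`a--Ascoli theorem, we may assume that they converge uniformly to a curve $\gamma$. This curve is $\ell$-Lipschitz, and
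\begin{equation}\label{eq:lim}
\gamma(\theta)\in K,\qquad\psi(\gamma(0))\le\psi(\gamma(\theta)).
\end{equation}

Fix $0\le s<s+\tau\le\theta$. For large $n$, Lemma \ref{lem:G}(1) gives $G(w_n(s),\ell\tau+\eps_n)\subseteq G(\gamma(s),2\ell\tau)$. The latter set is closed, so \eqref{eq:chord} yields
\[
\frac{\gamma(s)-\gamma(s+\tau)}{\tau}\in G(\gamma(s),2\ell\tau).
\]
Let $\tau\to0$ at a point $s$ where $\gamma$ is differentiable. Then $-\dot\gamma(s)\in\bigcap_{\rho>0}G(\gamma(s),\rho)\subseteq\Phi(\gamma(s))$, so $\gamma$ solves \eqref{eq:DI}. Since $\A$ is closed and $\gamma(\theta)\notin\A$, there is $s<\theta$ with $\gamma(s)\notin\A$. Hence $\psi(\gamma(\theta))<\psi(\gamma(s))\le\psi(\gamma(0))$, contradicting \eqref{eq:lim}.
\end{proof}

Applied at a first hitting time, Lemma \ref{lem:back} shows that accurate curves cannot climb, however long they run.

\begin{lem}\label{lem:bar}
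For any $a<b$ there is $\eps>0$ such that every $\eps$-accurate curve that starts in $\Lv_a$ stays in $\Lv_b$.
\end{lem}

\begin{proof}
Choose $c\in(a,b)\setminus\psi(\A)$ and let $K:=\psi^{-1}(c)$. This set is compact and disjoint from both $\A$ and $\Lv_a$. Choose $\theta\in(0,T]$ with $2\ell\theta<\dist(\Lv_a,K)$, and then $\eps\le\ell\theta$ as in Lemma \ref{lem:back}.

Suppose an $\eps$-accurate curve $w$ starts in $\Lv_a$ and leaves $\Lv_b$. Let $t$ be the first time it meets $K$, so that $\psi(w)<c$ before $t$. By \eqref{eq:speed}, reaching $K$ takes longer than $\theta$. Lemma \ref{lem:back} therefore applies and gives $\psi(w(t-\theta))>c$, a contradiction.
\end{proof}

We can now prove the two halves of the main theorem, beginning with boundedness.

\begin{theo}\label{thm:bdd}
Suppose Assumption \ref{asp} holds. Let $\mathcal Z_0\subset\R^m$ be compact, $r>\max_{\mathcal Z_0}\psi$, and $\ell,T>0$. Then there is $\alpha>0$ with the following property. If $\{Z_k\}$ obeys \eqref{DSM} and \eqref{eq:H}, $Z_0=z_0\one^\top$ with $z_0\in\mathcal Z_0$, and
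\begin{equation}\label{eq:hyp}
\|H_k\|\le\ell\quad\text{and}\quad\eta_k,\delta_k,\nu_k\le\alpha\qquad\text{whenever }Z_0,\dots,Z_k\in\Lv_r^d,
\end{equation}
then $Z_k\in\Lv_r^d$ for all $k$.
\end{theo}

\begin{proof}
Let $a:=\max_{\mathcal Z_0}\psi$, fix $b\in(a,r)$, and take $\eps$ from Lemma \ref{lem:bar}. Choose $\sigma\in(0,T]$ with $C\sigma\le\eps$ and $\Lv_b+\B(0,\sigma)\subseteq\Lv_r$. Set $\alpha:=(1-\lambda)\sigma/(\ell+1)\le\sigma$.

We show by induction that $e_k\le\sigma$ and $Z_k\in\Lv_r^d$. This is clear for $k=0$. Suppose it holds up to index $k$. Then \eqref{eq:cons} gives $e_{k+1}\le\lambda\sigma+(\ell+1)\alpha=\sigma$. By Proposition \ref{prop:acc}, $u$ is $\eps$-accurate on $[0,t_{k+1}]$, so $u(t_{k+1})\in\Lv_b$ by Lemma \ref{lem:bar}. Hence every $z_{i,k+1}$ lies in $\Lv_b+\B(0,\sigma)\subseteq\Lv_r$.
\end{proof}

\begin{theo}\label{thm:conv}
In the setting of Theorem \ref{thm:bdd}, suppose also that $\eta_k,\delta_k,\nu_k\to0$. Then
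\[
\lim_{k\to\infty}\dist\big(Z_k,\{z\one^\top:z\in\A\}\big)=0,
\]
and the sequences $\{\psi(z_{i,k})\}$, $1\le i\le d$, converge to a common limit.
\end{theo}

\begin{proof}
By Theorem \ref{thm:bdd}, $u$ and $\{e_k\}$ are bounded and $\|H_k\|\le\ell$ for all $k$. From \eqref{eq:cons} we get $\limsup e_k\le\lambda\limsup e_k$, so $e_k\to0$. By Proposition \ref{prop:acc}, for every $\eps>0$ the curve $u$ is $\eps$-accurate from some time on.

Let $b>a>\liminf_{t\to\infty}\psi(u(t))$. The curve $u$ visits $\Lv_a$ at arbitrarily late times, so by Lemma \ref{lem:bar} it eventually stays in $\Lv_b$. Hence $\psi(u(t))$ converges.

In particular, $\psi(u(t-T))-\psi(u(t))\to0$. By Lemma \ref{lem:back} with $\theta=T$, the curve $u$ eventually avoids each compact set disjoint from $\A$. Since $u$ is bounded, $\dist(u(t),\A)\to0$. Both claims now follow from $\|Z_k-u(t_k)\one^\top\|=e_k\to0$ and the uniform continuity of $\psi$ on bounded sets.
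\end{proof}

\begin{rmk}\rm
These results contain \cite[Theorems 3.6 and 3.8]{ZXL}. In that paper $\psi$ is locally Lipschitz and $\psi(\A)$ is finite, so Assumption \ref{asp} holds. Its $(\alpha,T,\{\eta_k\})$-controlled noise is the condition $\sup_k\nu_k\le\alpha$, and its $(\alpha,0,T,\{\eta_k\})$-asymptotically controlled noise adds $\nu_k\to0$. Its confining level $2r$, with $r>\max\{0,4\sup_{\mathcal Z_0\cup\A}\psi\}$, exceeds $\max_{\mathcal Z_0}\psi$. Finally, $\ell$ is the uniform bound on $H_k$ supplied by \cite[Assumption 3.1(2)]{ZXL}. The bound on $\Xi_{k+1}$ in that assumption is not needed.
\end{rmk}

\subsection{Convergence with random reshuffling}\label{sec:rr}

Under reshuffling only the total direction $H_k+\Xi_{k+1}$ matters. We rename it $H_k$ and replace \eqref{eq:H} by
\begin{equation}\label{eq:rr}
\Xi_{k+1}=0,\qquad\frac1dH_k\one\in\frac1d\sum_{i=1}^d\mathcal U_{i,\pi_{i,k}}^{\delta_k}(z_{i,k}),
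\end{equation}
where $\pi_{i,k}\in\{1,\dots,N\}$ is the batch used by agent $i$ at step $k$. An \emph{epoch} consists of the steps $lN,\dots,(l+1)N-1$ for some integer $l\ge0$.

\begin{assumpt}\label{asp:rr}\leavevmode
\begin{enumerate}
\item The mappings $\mathcal U_{i,j}$ are locally bounded with closed graphs, and $\frac1N\sum_{j=1}^N\mathcal U_{i,j}(z)\subseteq\Phi_i(z)$ for all $z$.
\item Within each epoch, the step-size is constant and every agent uses every batch once.
\end{enumerate}
\end{assumpt}

\begin{theo}\label{thm:rr}
Under Assumption \ref{asp:rr}, Theorems \ref{thm:bdd} and \ref{thm:conv} hold with \eqref{eq:rr} in place of \eqref{eq:H}.
\end{theo}

\begin{proof}
Redefine $G(x,\rho):=\overline{\conv}\big(\frac1{dN}\sum_{i,j}\mathcal U_{i,j}^\rho(x)\big)$. Lemma \ref{lem:G} holds with the same proof, by Assumption \ref{asp:rr}(1). Relation \eqref{eq:H} was used only in Proposition \ref{prop:acc}, so it suffices to prove that proposition again, now with $C:=2N(2\ell+1)$.

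Since $\xi=0$, the curve $u$ is $\ell$-Lipschitz on $[t_p,t_q]$, which gives \eqref{eq:speed}. Let $\tau\ge C\sigma$. Then $[s,s+\tau]$ consists of one or more whole epochs and a remainder of length at most $2N\sigma$. Let $v$ be the mean of $h$ over the whole epochs. Their steps satisfy $\delta_k+\|z_{i,k}-u(s)\|\le\ell\tau+2\sigma$, and within each epoch all batches have equal weight. Thus $v\in G(u(s),\ell\tau+2\sigma)$. Moreover, $u(s)-u(s+\tau)-\tau v$ is the integral of $h-v$ over the remainder, so its norm is at most $4N\ell\sigma$. This proves \eqref{eq:chord}.
\end{proof}

In \cite[Assumption 3.9]{ZXL} the radius $\delta_k$, called $\rho_k$ there, is controlled by the step-sizes. While the iterates stay in a given bounded set, it is uniformly small when the step-sizes are, and it vanishes with them. Thus only conditions on $\{\eta_k\}$ remain, and we recover \cite[Theorems 3.11 and 3.12]{ZXL}.

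\subsection{Convergence under with-replacement sampling}\label{sec:wrs}

\begin{assumpt}\label{asp:wrs}
The step-sizes are deterministic. The sequences $\{Z_k\}$ and $\{\Xi_k\}$ are adapted to a filtration $\{\mathcal F_k\}$, with $\mathbb E[\Xi_{k+1}\mid\mathcal F_k]=0$ and $\|\Xi_{k+1}\|\le g(Z_k)$ for a fixed locally bounded function $g$.
\end{assumpt}

We use the maximal Azuma--Hoeffding inequality \cite{Hoe,Azu}. It states that if $S_l$ are the partial sums of finitely many real martingale differences, bounded in absolute value by constants $c_j$, then $\mathbb P(\max_l|S_l|\ge y)\le2\exp\big(-y^2/(2\sum_jc_j^2)\big)$ for $y>0$.

\begin{theo}\label{thm:wrs}
Suppose Assumptions \ref{asp} and \ref{asp:wrs} hold. Let $\mathcal Z_0$, $r$, $\ell$ and $Z_0$ be as in Theorem \ref{thm:bdd}, and let $\{Z_k\}$ obey \eqref{DSM} and \eqref{eq:H}, with $\|H_k\|\le\ell$ whenever $Z_0,\dots,Z_k\in\Lv_r^d$. For each $\zeta\in(0,1)$ there is $\beta>0$ such that, if $\eta_k\log(k+2)\le\beta$ and $\delta_k\le\beta$ for all $k$, then
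\[
\mathbb P\big(Z_k\in\Lv_r^d\text{ for all }k\big)\ge1-\zeta.
\]
If also $\eta_k\log k\to0$ and $\delta_k\to0$, then the conclusions of Theorem \ref{thm:conv} hold with probability at least $1-\zeta$.
\end{theo}

\begin{proof}
Take $\alpha\le1$ from Theorem \ref{thm:bdd} with $T=1$, and let $\beta\le\alpha\log2$, so that $\eta_k,\delta_k\le\alpha$. Modify the process after its first iterate outside $\Lv_r^d$, if there is one, by using zero noise and any directions satisfying \eqref{eq:H}. The event of never leaving $\Lv_r^d$ is unchanged, and so is the process on that event. It therefore suffices to treat the modified process, whose noise is a martingale difference sequence bounded by a constant $Q>0$ depending only on $g$ and $\Lv_r$.

Let $\beta_k:=\sup_{j\ge k}\eta_j\log(j+2)\le\beta$. Over the window defining $\nu_k$ we have $\sum_j\eta_j\le2$, and hence $\sum_j\eta_j^2\le2\beta_k/\log(k+2)$. Applying the inequality above to each of the $md$ entries gives
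\[
\mathbb P(\nu_k>\kappa)\le2md\,(k+2)^{-\kappa^2/(4mdQ^2\beta_k)}\qquad(\kappa>0).
\]
For $\kappa=\alpha$ and small $\beta$, these bounds sum to at most $\zeta$, so Theorem \ref{thm:bdd} gives the first claim. If $\beta_k\to0$, they are summable for every $\kappa$. Then $\nu_k\to0$ almost surely by the Borel--Cantelli lemma, and Theorem \ref{thm:conv} gives the second claim.
\end{proof}

For a fixed sequence $\hat\eta_k=o(1/\log k)$, the step-size conditions hold whenever $\eta_k\le\hat\eta_k$ and $\sup_k\eta_k$ is small. This gives \cite[Theorems 3.15 and 3.16]{ZXL} with a threshold that depends on $\{\hat\eta_k\}$. It covers the choice $\eta_k=c\hat\eta_k$ made in all the applications there, and Appendix \ref{app} shows that some such dependence is necessary.

\section{Conclusion}

Boundedness and convergence of \eqref{DSM} both follow from one backward comparison, Lemma \ref{lem:back}. The network and the noise enter only through \eqref{eq:cons} and Proposition \ref{prop:acc}, so these are the only statements to recheck for another communication or sampling scheme. Like the original proof, ours obtains the threshold $\alpha$ by compactness and gives no rate.

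\appendix

\section{Examples on the reading of the hypotheses}\label{app}

These examples are not used in the proofs. In each of them $m=1$, $\delta_k=0$, $\psi(z)=z^2$ and $\A=\{0\}$.

\paragraph{The bound on the directions is fixed before the step-sizes.}
This is how \cite[Assumption 3.1(2)]{ZXL} is used in that paper, where the threshold is computed from such a bound. It would not suffice to ask, separately for each run, that $\{H_k\}$ be bounded if $\{Z_k\}$ is. Take $d=2$, $W=P$, $\Phi_i(z)=\{z\}$, $Z_0=0$, no noise, and $H_k=(k/\eta_k)[1,-1]$. Then \eqref{eq:H} holds and $Z_{k+1}=-k[1,-1]$ is unbounded for any step-sizes, while the weaker condition holds vacuously.

\paragraph{The Lyapunov property concerns solutions on any interval.}
In \cite{ZXL}, solutions are written on $[0,\infty)$. When every point starts such a solution, as in the setting of \cite{BHS} invoked there, concatenation shows that this agrees with Definition \ref{def:lyap}. Otherwise solutions on bounded intervals must be included. For $d=1$ and $\Phi(z)=\{-z^3\}$, the only solution on $[0,\infty)$ is zero, so $\psi$ would qualify vacuously. Yet the noiseless iterates from $z_0=1$ diverge.

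\paragraph{Under with-replacement sampling, a bound on $\sup_k\eta_k$ alone is not enough.}
Take $d=1$, $\Phi(z)=\{z^3\}$, and $\Xi_{k+1}=\pm2(1+|z_k|^3)$ with independent fair signs. Given $\beta>0$, let $\eta_k=\beta/\max\{1,k-n\}$, which is nonsummable and $o(1/\log k)$. Each of the first $n$ steps increases $|z_k|$ by at least $2\beta$ with conditional probability at least $\frac12$. So, with probability tending to $1$ as $n\to\infty$, a long string of such steps produces $\eta_kz_k^2\ge3$ for some $k\le n$. This inequality implies $|z_{k+1}|\ge2|z_k|$, and it persists because $\eta_{k+1}\ge\eta_k/2$. The iterates then diverge.

\end{document}
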